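# Attenuation correction from time-of-flight PET data alone: a tower-type lower bound for the MLACF iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLACF algorithm reconstructs the activity from time-of-flight (TOF) PET data when the attenuation is unknown. Defrise, Rezaei and Nuyts proved that it never decreases the likelihood, that its steps tend to zero, and that with consistent data every local maximum of the likelihood is global. We show that no elementary bound on the number of iterations can be added to these results.

For every large even $K$ we construct a planar system with $6K-5$ pixels of a square grid, $7K-6$ selected lines of response and two TOF bins. The matrix elements are intersection lengths, and the noise-free data determine a positive phantom up to scale. From every initial image with values in $[0.1,1]$, the relative error of MLACF stays above an absolute constant for a number of iterations given by a tower of $K/2$ exponentials. All dynamic ranges are polynomial in $K$, and the bound persists under polynomially small relative noise. With known attenuation, ML-EM reconstructs the same noise-free data in polynomially many iterations. This is a worst-case result: the geometry is sparse and the polynomials have large degree.

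## 1. Introduction

Quantitative positron emission tomography (PET) requires a correction for photon attenuation. The correction usually comes from a CT or MR image, which may be truncated or misaligned. Time-of-flight (TOF) measurements offer an alternative, because in a continuous model they determine the attenuation factors, up to one constant, on the lines that carry activity [1].

Two maximum likelihood methods exploit this fact. MLAA estimates the activity together with an attenuation image [2]. MLACF estimates the activity together with one attenuation factor for each line of response (LOR) [3, 4]. Later work on the second approach includes a generalized EM variant [5] and a constrained model with existence, uniqueness, stability and convergence theorems [6].

Our starting point is the analysis of MLACF without background by Defrise, Rezaei and Nuyts [3]. Their Proposition 2 excludes spurious local maxima when the data are consistent. Their Proposition 4 gives monotonicity, asymptotic regularity, and stationarity of limit points in their positive coordinates. In their simulations MLACF is slower than ML-EM with known attenuation, and for one noise realization it stalls on a long plateau.

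With consistent data, the likelihood gap of ML-EM is $O(1/n)$, with a constant that depends only on the total count and on the logarithm of the initial mismatch [7, 8]. The MLACF update is an ML-EM update with re-estimated attenuation factors. One might therefore expect a comparable bound for MLACF, at least when there are no spurious maxima.

This paper shows that no bound made of a fixed number of exponentials holds, even for a stable problem with a unique solution. We know of no earlier lower bound on the iteration count of MLACF.

The construction uses three ideas from other fields.

- Chains of stages, each delaying the next, give exponential lower bounds for gradient descent [9] and doubly exponential ones for softmax policy gradient [10].
- A coordinate that has been suppressed for a long time is slow to recover. This underlies the exponential and doubly exponential bounds for learning in potential games in [11].
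- A variable that decays like $1/t$ can make other variables evolve in the time $\log t$, and the effect can be iterated [12].

In MLACF the third effect is produced by the re-estimation of the attenuation factors. The main difficulty is to repeat it along a chain while keeping the data consistent and all parameters polynomial.

Section 2 states the result. Section 3 builds the example and shows that it is well posed. The lower bound is proved in the appendix.

## 2. The MLACF algorithm

### 2.1. The reduced likelihood and the iteration

We use the notation of [3]. There are $M$ pixels, $N$ LORs and $T$ TOF bins. The count $y_{i,t}$ has expectation $a_ip_{i,t}$, where $p_{i,t}=\sum_jc_{i,j,t}\lambda_j$ and $a_i$ is an unknown attenuation factor. An omitted index $t$ denotes a sum over $t$, and $Y=\sum_iy_i$.

Maximizing the Poisson likelihood over the $a_i$ leaves the reduced log-likelihood

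$$\tilde L(\lambda)=\sum_{i,t}y_{i,t}\log\frac{p_{i,t}}{p_i}.\tag{1}$$

Terms with $y_{i,t}=0$ are omitted throughout. MLACF maps a positive image $\lambda$ to $\lambda^+$, where

$$\lambda_j^+=\lambda_j\frac{v_j}{d_j}=\lambda_j\Big(1+\frac{\partial_j\tilde L}{d_j}\Big),\qquad v_j=\sum_{i,t}\frac{y_{i,t}c_{i,j,t}}{p_{i,t}},\qquad d_j=\sum_i\frac{y_ic_{i,j}}{p_i}.\tag{2}$$

We study the sequence $\lambda^{n+1}=(\lambda^n)^+$ in exact arithmetic. The normalized iterates of [3] are $\lambda^n/\|\lambda^n\|$, with the Euclidean norm. Since the scale cannot be identified, we measure the error with respect to a phantom $\lambda^\dagger$ by

$$\operatorname{err}(\lambda)=\min_{s>0}\frac{\|s\lambda-\lambda^\dagger\|}{\|\lambda^\dagger\|}.$$

Multiplying the matrix elements of one LOR by a positive constant changes neither (1) nor (2). Multiplying all the data by a positive constant leaves (2) and $\tilde L/Y$ unchanged.

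### 2.2. Two monotone quantities

Define $\Phi(\lambda)=\sum_iy_i\log p_i$. The first statement of the next lemma is the surrogate inequality of [3]. The second will control the scale of the unnormalized iterates.

**Lemma 1.** Let $q_j=\lambda_j^+/\lambda_j>0$ and $b_j=\lambda_jd_j$. Then

$$\tilde L(\lambda^+)-\tilde L(\lambda)\ge\sum_jb_j(q_j\log q_j-q_j+1)\ge0.\tag{3}$$

If all $q_j\ge1/2$, the step does not decrease $\Phi+2\tilde L$.

*Proof.* We have $\sum_jb_j=\sum_jb_jq_j=Y$. Concavity of the logarithm gives

$$\sum_{i,t}y_{i,t}\log\frac{p^+_{i,t}}{p_{i,t}}\ge\sum_jb_jq_j\log q_j$$

and

$$\sum_jb_j\log q_j\le\Phi(\lambda^+)-\Phi(\lambda)\le\sum_jb_j(q_j-1)=0.$$

This proves (3). It also shows that $\Phi+2\tilde L$ increases by at least $\sum_jb_jf(q_j)$, where $f(q)=(1+2q)\log q-3(q-1)$. Since $f(1)=f'(1)=0$ and $f''(q)=(2q-1)/q^2$, we have $f\ge0$ on $[1/2,\infty)$. □

### 2.3. A two-pixel example

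Take two LORs with $(p_{1,1},p_{1,2})=(\lambda_1,\lambda_2)$ and $(p_{2,1},p_{2,2})=(\lambda_2,0)$, and record the counts $(1,0)$ on each. Equation (2) gives

$$\lambda_1^+/\lambda_2^+=\lambda_1/\lambda_2+2.$$

The second LOR contributes nothing to $\tilde L$, but it adds $1/\lambda_2$ to both $v_2$ and $d_2$. The colder the second pixel becomes, the smaller are its relative changes. Our construction is based on this damping.

The example also settles a question raised after Lemma 1 of [3]: a maximizer need not exist. Indeed $\tilde L=\log(\lambda_1/(\lambda_1+\lambda_2))$ approaches its supremum only as $\lambda_2/\lambda_1\to0$, whereas $\lambda_2=0$ makes the count on the second LOR impossible. The same obstruction is familiar for paired comparisons [13]. It is absent from the systems below.

### 2.4. A lower bound on the number of iterations

A *pixel system* consists of finitely many pixels of a square grid, which form the known support of the activity, and finitely many straight lines. Each line is divided into two TOF bins at its point closest to the scanner centre, called its midpoint. The element $c_{i,j,t}$ is the length of the intersection of pixel $j$ with half $t$ of line $i$.

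The *dynamic range* of a family of positive numbers is the ratio of the largest to the smallest. We write $\exp^{(m)}$ for the $m$-fold iterated exponential.

**Proposition 2.** There are absolute constants $c,C,K_0>0$ with the following property. For every even $K\ge K_0$ there are a pixel system with $M=6K-5$ and $N=7K-6$, a positive phantom $\lambda^\dagger$, and attenuation factors $0<a_i^\dagger\le1$. The phantom, the attenuation factors and the nonzero matrix elements each have dynamic range at most $K^C$. Put $\bar y_{i,t}=a_i^\dagger p_{i,t}(\lambda^\dagger)$. Let the data satisfy

$$|y_{i,t}-\tau\bar y_{i,t}|\le K^{-C}\tau\bar y_{i,t}\quad\text{for all }i,t\tag{4}$$

for some $\tau>0$, and let $\lambda^0\in[0.1,1]^M$. Then:

- **(a)** Every positive image with $\tilde L(\lambda)\ge\tilde L(\lambda^\dagger)$ has $\operatorname{err}(\lambda)\le K^{-3}$. If $y=\tau\bar y$, the positive maximizers of $\tilde L$ are exactly the positive multiples of $\lambda^\dagger$.
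- **(b)** If $y=\tau\bar y$, the iterates of ML-EM with the known factors $a^\dagger$ have error at most $K^{-3}$ for all $n\ge K^C$.
- **(c)** The MLACF iterates satisfy
$$\operatorname{err}(\lambda^n)\ge c,\qquad\tilde L(\lambda^\dagger)-\tilde L(\lambda^n)\ge K^{-C}Y\qquad\text{for all }n\le\exp^{(K/2)}(K).$$
- **(d)** For every $\varepsilon>0$, at most $K+\varepsilon^{-2}$ steps of the normalized MLACF iteration are longer than $\varepsilon$.

The proof gives $C=220$, which we have not tried to reduce. Three consequences follow.

- The initial images include the uniform image and all the random images used in [3]. Restarting from such images does not help.
- The lower bound applies to Poisson data. If every nonzero expected count is at least $K^{2C+2}$, Chebyshev's inequality gives (4) with probability at least $1-14/K$.
- A rule that stops at the first normalized step of length at most $\varepsilon$ returns an image with error at least $c$, unless $K+\varepsilon^{-2}+1$ exceeds the tower in (c).

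## 3. The example

From now on $K$ is even and sufficiently large. All constants in $O(\cdot)$ are absolute.

### 3.1. System matrix, phantom and data

Set

$$W=K^{22},\qquad H=K^{44},\qquad W_k=W\ \ (k<K),\qquad W_K=H.$$

The *chain pixels* have values $u_1,\dots,u_K$ and $z_2,\dots,z_{K-1}$. We put $u_0=u_{K+1}=z_1=z_K=0$ and $\sigma_k=u_k+z_k$.

There are $2K-2$ *signal LORs*, named $A_k$ and $B_k$. Each signal LOR $i$ has two reference pixels of its own, with values $\rho_{i,1}$ and $\rho_{i,2}$. We write $\rho'$ for any of these $4K-4$ values. A *tie LOR* joins each of them to a master reference pixel, with value $\rho$. Finally there are $K$ *damping LORs* $D_k$.

Table 1 gives the projections, up to a positive factor for each LOR. The numbers $\kappa_k\in(1,2)$ will be fixed by the geometry.

**Table 1.** The LORs and their weights.

| LOR $i$ | $p_{i,1}$ | $p_{i,2}$ | weight $\alpha_i$ |
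|---|---|---|---|
| $A_k$, $1\le k\le K$ | $H\rho_{i,1}+u_k$ | $H\rho_{i,2}+u_{k+1}$ | $kK^4$ |
| $B_k$, $2\le k\le K-1$ | $H\rho_{i,1}+\kappa_kz_k+u_{k+1}$ | $H\rho_{i,2}+3u_{k-1}$ | $1$ |
| $D_k$, $1\le k\le K$ | $\sigma_k$ | $0$ | $W_k/\sigma_k^\dagger$ |
| tie, one for each $\rho'$ | $\rho'$ | $\rho$ | $H^3$ |

There are $6K-5$ pixels and $7K-6$ LORs. The phantom equals $1$ on every reference pixel, and

$$u_k^\dagger=kK^4,\qquad\kappa_kz_k^\dagger=K^2+(2k-4)K^4.\tag{5}$$

Its values lie in $[1,2K^5]$, and $\|\lambda^\dagger\|$ is of exact order $K^{11/2}$. The noise-free data are the integers $\alpha_ip_{i,t}(\lambda^\dagger)$.

Informally, the example works as follows. All the $u_k$ start far below their true values.

1. While $u_{k+1}$ is cold, $A_k$ pushes $u_k$ down slightly harder than $A_{k-1}$ pushes it up. The LOR $B_k$ keeps $z_k$ from cooling, so the damping stays bounded and $u_k$ decays geometrically.
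2. When $u_{k+1}$ becomes hot, $u_k$ can recover, but $B_k$ now pushes $z_k$ down. If the first phase lasted $m$ iterations, both pixels must pass through values exponentially small in $m$.
3. The damping by $D_k$ then makes the recovery last exponentially long in $m$. During all that time $u_{k-1}$ is in its own first phase.

### 3.2. Realization on a pixel grid

**Lemma 3.** For suitable $\kappa_k\in(1,2)$ there is a pixel system whose projections are those of Table 1, multiplied on LOR $i$ by a factor $\omega_i>0$. The factors $\omega_i$ and the nonzero matrix elements have dynamic range at most $\sqrt2H$.

*Proof.* Put the scanner centre at the origin. We first arrange points and lines, and then replace the points by pixels.

Choose distinct rational points $X_1,\dots,X_{K+1}$, in this order, on the arc of the unit circle between the polar angles $80^\circ$ and $85^\circ$. Let $A_k$ be the line $X_kX_{k+1}$ and $B_k$ the line $X_{k-1}X_{k+1}$. These lines have slopes in $(-1/2,0)$, and the midpoint of each is the midpoint of its chord. None contains $X_0=(-1/2,-1/2)$.

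Next choose the following rational points, one at a time.

- For $2\le k\le K-1$, choose $Z_k$ in the open half of the chord $B_k$ that ends at $X_{k+1}$. Take it so close to the midpoint that $\langle Z_k,X_k-Z_k\rangle>0$. This is possible because the inequality holds at the midpoint. Let $D_k$ be the line $X_kZ_k$. The inequality puts $X_k$ and $Z_k$ in the same open half of $D_k$.
- In each open half of each signal chord, choose a reference point $P$, and let its tie be the line $PX_0$. Since $\langle P,X_0\rangle<0$, the two points lie in opposite open halves of this line.

At each choice, only finitely many positions put the new point on an unintended earlier line, or put an unintended earlier point on the new line. We avoid those positions. For $D_1$ and $D_K$, take lines through $X_1$ and $X_K$ that miss all other points and are not tangent to the circle.

Choose a small grid spacing $\Delta$ for which all the points are grid vertices, and put $\eta=\Delta/H$. The pixels $u_k$, $z_k$ and $\rho$ have their lower left corners at $X_k$, $Z_k$ and $X_0$. Every other reference pixel has its lower right corner at its point $P$. No pixel is placed at $X_{K+1}$.

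Now move the signal lines by shifting the ends of their chords to the right. For $A_k$, shift both ends by $\eta$. For $B_k$, shift the end $X_{k-1}$ by $3\eta$ and the end $X_{k+1}$ by $\eta$. The shift varies linearly along a chord, so at $Z_k$ it equals $\kappa_k\eta$ with $1<\kappa_k<2$.

A shifted line cuts off the lower left corner of each of its chain pixels, over a horizontal distance equal to the shift at that corner. It crosses each of its reference pixels from the left edge to the right edge, over the horizontal distance $\Delta=H\eta$. Lengths on one line are proportional to horizontal distances. This gives the first two rows of Table 1.

Move each damping or tie line so that it passes through the centres of its pixels, keeping the direction of $D_1$ and $D_K$. Two pixels on such a line have equal intersection lengths. This gives the last two rows.

As $\Delta\to0$, the pixels shrink to their points and the lines tend to the original lines. For small $\Delta$ there are therefore no other intersections, and every intersection lies in the required half-line. All nonzero lengths and all $\omega_i$ lie in $[\eta,\sqrt2\Delta]$. □

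We take $a_i^\dagger$ proportional to $\alpha_i/\omega_i$, with largest value $1$. As $1\le\alpha_i\le H^3$, these factors have dynamic range at most $H^5=K^{220}$. They can be produced by an attenuation image, by placing on each LOR a small absorber that meets no other LOR.

By the invariances of section 2.1, we may now work with the projections of Table 1 and with data satisfying

$$|y_{i,t}-\alpha_ip_{i,t}(\lambda^\dagger)|\le H^{-2}\alpha_ip_{i,t}(\lambda^\dagger).\tag{6}$$

This condition is weaker than (4) with $C=220$. It implies $H^3\le Y=O(KH^3)$.

### 3.3. Uniqueness and stability

The damping LORs contribute zero to (1). For each other LOR define

$$\theta_i=\frac{p_{i,1}-p_{i,2}}{p_i},\qquad\varphi_i=\frac{y_{i,1}-y_{i,2}}{y_i}.$$

Then $\tilde L=\text{const}-E$, where $E=\sum_iy_iI_i$ and $I_i$ is the Kullback–Leibler divergence of the two-point distribution $(1\pm\varphi_i)/2$ from $(1\pm\theta_i)/2$. Pinsker's inequality, the chi-square bound and differentiation give

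$$\frac{(\theta_i-\varphi_i)^2}{2}\le I_i\le\frac{(\theta_i-\varphi_i)^2}{1-\theta_i^2},\qquad\frac{\partial I_i}{\partial\theta_i}=\frac{\theta_i-\varphi_i}{1-\theta_i^2}.\tag{7}$$

By (6), $\varphi_i=\theta_i(\lambda^\dagger)+O(H^{-2})$. Hence

$$E(\lambda^\dagger)=O(YH^{-4})=O(K/H).\tag{8}$$

For a signal LOR $i$ and a chain pixel $j$, let $g_{i,j}$ be the coefficient of $\lambda_j$ in $p_{i,1}-p_{i,2}$. Define

$$\ell_i=\sum_{j\text{ chain}}g_{i,j}\frac{\lambda_j}{\rho},\qquad r_i=\ell_i-\ell_i(\lambda^\dagger),\qquad U_k=\frac{u_k}{\rho}.$$

By (5), the residuals are

$$\begin{aligned}r_{A_k}&=U_k-U_{k+1}+K^4\quad(k<K),\qquad r_{A_K}=U_K-K^5,\\ r_{B_k}&=\kappa_kz_k/\rho+U_{k+1}-3U_{k-1}-K^2.\end{aligned}\tag{9}$$

The chain pixels are recovered from the $\ell_i$ by

$$U_k=\sum_{l\ge k}\ell_{A_l},\qquad\kappa_kz_k/\rho=\ell_{B_k}-U_{k+1}+3U_{k-1}.\tag{10}$$

Let $\mu$ be the largest value of $\lambda_j/\rho$ over the chain pixels. Suppose that

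$$\rho'/\rho=1+O(K^8H^{-2})\quad\text{for every }\rho'.\tag{11}$$

For a signal LOR, the identity $p_{i,1}-p_{i,2}=\theta_ip_i$ then reads

$$\ell_i+O(K^8/H)=\theta_i\big(2H+O(1+\mu)\big).\tag{12}$$

If also $\mu=O(K^9)$, then $\theta_i=O(K^9/H)$ and $2H\theta_i=\ell_i+O(K^{18}/H)$. The same holds at $\lambda^\dagger$. Subtracting, we obtain

$$2H(\theta_i-\varphi_i)=r_i+O(K^{-26}).\tag{13}$$

**Lemma 4.** Let $\lambda$ be positive and $E(\lambda)\le\beta/H$, where $0\le\beta\le K^{16}$. Then (11) holds, $\mu=O(K^9)$, and

$$r_i=O\big(\sqrt{\beta/\alpha_i}+K^{-26}\big),\qquad\max_j|\lambda_j/\rho-\lambda_j^\dagger|=O\big(K\sqrt\beta+K^{-25}\big).\tag{14}$$

*Proof.* On a tie LOR, $y_i\ge H^3$ and $\varphi_i=O(H^{-2})$. Thus (7) gives $\theta_i=O(K^8H^{-2})$, which implies (11).

On a signal LOR, $y_i\ge\alpha_iH$, so that

$$|\theta_i-\varphi_i|\le\sqrt{2\beta/\alpha_i}\,/H.$$

Since $\varphi_i=O(K^5/H)$, we have $\theta_i=O(K^8/H)$. By (12), $\ell_i=O(K^8(1+\mu/H))$. By (10), $\mu=O(K^9(1+\mu/H))$, and therefore $\mu=O(K^9)$.

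Now (13) applies and gives the bound on $r_i$. The linear formulas (10), applied to the differences $r_i$, give the bound on the chain pixels. The reference pixels are covered by (11). □

Dividing (14) by $\|\lambda^\dagger\|$ shows that

$$E(\lambda)=O(K/H)\quad\Longrightarrow\quad\operatorname{err}(\lambda)=O(K^{-7/2}).\tag{15}$$

Together with (8), this proves the first statement of Proposition 2(a).

For noise-free data, the positive maximizers are the positive solutions of the linear system $y_{i,2}p_{i,1}=y_{i,1}p_{i,2}$. Suppose that its solution space had dimension two or more. It would contain a line through $\lambda^\dagger$ on which $\rho=1$, and hence a positive image at maximum-norm distance $1/2$ from $\lambda^\dagger$. This contradicts (14) with $\beta=0$, and (a) is proved. In particular, the noise-free problem can be solved by linear algebra without knowing the attenuation.

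### 3.4. Comparison with ML-EM

The next lemma follows from the classical argument of [7, 8].

**Lemma 5.** For noise-free data and $\lambda^0\in[0.1,1]^M$, the ML-EM iterates with known attenuation satisfy $E(\lambda^n)=O(Y\log K/n)$.

*Proof.* With $s_j=\sum_i\alpha_ic_{i,j}$, the update is $\lambda_j^{n+1}=\lambda_j^nv_j/s_j$. It does not depend on the scale of $\lambda^n$. We may therefore scale $\lambda^0$ so that $\sum_js_j\lambda_j^n=Y=\sum_js_j\lambda_j^\dagger$ for all $n\ge0$. Some entry of $\lambda^0$ is then at least $1$, so all are at least $0.1$.

Put $G_n=\sum_js_j\lambda_j^\dagger\log(\lambda_j^\dagger/\lambda_j^n)$. Then $G_n\ge0$ and $G_0=O(Y\log K)$. Jensen's inequality, with weights $\alpha_ic_{i,j,t}/s_j$, gives

$$G_n-G_{n+1}\ge J_n:=\sum_{i,t}y_{i,t}\log\frac{y_{i,t}}{\alpha_ip^n_{i,t}}.$$

ML-EM never decreases the likelihood [8], so $J_n$ is non-increasing and $J_n\le G_0/(n+1)$. Finally, $J_n-E(\lambda^n)=\sum_iy_i\log(y_i/(\alpha_ip_i^n))\ge0$, because $\sum_i\alpha_ip_i^n=Y$. □

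For $n\ge H^5$ this gives $E(\lambda^n)\le1/H$. Proposition 2(b) follows from (15).

## 4. Conclusion

The results of [3] hold for arbitrary non-negative system matrices. In that generality, and already for intersection-length matrices, they cannot be strengthened to an elementary bound on the number of iterations. This remains true when the data are consistent, the solution is positive and unique up to scale, and all dynamic ranges are polynomial. Replacing the true attenuation factors by their current estimates can turn a polynomial iteration count into a tower whose height is proportional to the number of pixels.

The example does not describe a clinical scanner. It uses a sparse known support, selected LORs and very large dynamic ranges. It also needs $u_k$ and $z_k$ to have exactly the same TOF response along $D_k$. This holds for any TOF profile with sufficiently small compact support, but not for an untruncated Gaussian. We prove no upper bound for MLACF, and we do not claim that this mechanism causes the plateau observed in [3]. The example does show that a useful convergence rate will require further assumptions on the scanner or the object, or a change to the algorithm.

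## 5. Appendix: proof of the lower bound

Throughout, the data satisfy (6) and $\lambda^n$ denotes the MLACF iterates. We first show that the reference pixels agree after a few steps.

**Lemma 6.** Suppose that the reference values are within a factor $20$ of each other. Up to factors $1+O(K^5H^{-2})$, one step replaces each $\rho'$ by $(\rho'+\rho)/2$, and replaces $\rho$ by the harmonic mean of these numbers.

If $\lambda^0\in[0.1,1]^M$, then $\lambda^n\in[1/14,1.4]^M$ for $n\le K$, and $E(\lambda^K)=O(K^{15}/H)$.

*Proof.* A signal LOR contributes at most $y_i=O(K^5H)$ to $\lambda_jv_j$ and to $\lambda_jd_j$. For a pixel $\rho'$ we therefore have

$$\lambda_jv_j=H^3+O(K^5H),\qquad\lambda_jd_j=2H^3\frac{\rho'}{\rho'+\rho}+O(K^5H).$$

The master pixel lies only on ties. Up to factors $1+O(H^{-2})$, it has $\lambda_jv_j=(4K-4)H^3$ and $d_j=\sum_{\rho'}2H^3/(\rho'+\rho)$. This proves the first statement.

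Suppose that all pixel values lie in $[1/14,1.4]$. For a chain pixel on $D_k$, both $v_j$ and $d_j$ equal $y_{D_k}/\sigma_k+O(K^5)$. Its value thus changes by a factor $1+O(K^5/W)$.

If the reference values lie in an interval $J$, their new values lie within $O(K^5H^{-2})$ of $(J+\rho)/2$. This is a subinterval of $J$ with half its length.

By induction, all values stay in $[1/14,1.4]$ for $K$ steps. After these steps the reference values differ by $O(2^{-K}+K^5H^{-2})=O(K^5H^{-2})$.

By (7), the ties then contribute $O(K\cdot H^3\cdot K^{10}H^{-4})=O(K^{11}/H)$ to $E$. By (7) and (13), the signal LORs contribute $O(H^{-1}\sum_i\alpha_i(r_i^2+1))$. By (9) this is $O(K^{15}/H)$, the largest term coming from $A_K$. □

We now restart the iteration counter at step $K$ and rescale the sequence, so that

$$\rho^0=1,\qquad 1/20\le\lambda_j^0\le20\ \text{ for all }j,\qquad E(\lambda^0)=O(K^{15}/H).\tag{16}$$

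By (3), Lemma 4 applies to every later iterate with $\beta=O(K^{15})$. Thus (11) and (13) hold for all $n\ge0$, and

$$\sigma_k\le K^9\rho,\qquad r_i=O\big(K^{15/2}/\sqrt{\alpha_i}\big).\tag{17}$$

**Lemma 7.** At every step $n\ge0$ the following statements hold.

- A chain pixel $j$ on $D_k$ is updated by $\lambda_j^+=\lambda_j(1+h_kF_j)$, where
$$h_k=\frac{\sigma_k}{2HW_k\rho},\qquad F_j=-\sum_{i\text{ signal}}\alpha_ig_{i,j}\big(r_i+O(1)\big)=O(K^{10}).\tag{18}$$
- All ratios $\lambda_j^+/\lambda_j$ lie in $[1/2,2]$, and $\rho^+/\rho=1+O(K^8H^{-2})$.
- $\rho^n\ge1/2$.

*Proof.* A chain pixel meets at most four signal LORs, and only one bin of each. By (7),

$$\partial_j\tilde L=-\sum_{i\text{ signal}}y_i\,\frac{\theta_i-\varphi_i}{1-\theta_i^2}\;\frac{g_{i,j}-\theta_i|g_{i,j}|}{p_i}.$$

Here $\theta_i=O(K^9/H)$ and $y_i/p_i=(\alpha_i/\rho)(1+O(K^9/H))$. By (13), the contribution of LOR $i$ is

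$$-\frac{\alpha_ig_{i,j}}{2H\rho}\big(r_i+O(K^{-26})\big)\big(1+O(K^9/H)\big).$$

By (17), the denominator in (2) is

$$d_j=\frac{y_{D_k}}{\sigma_k}+O(K^5/\rho)=\frac{W_k}{\sigma_k}\big(1+O(K^{-8})\big).$$

Since $r_i=O(K^{15/2})$, the relative errors are absorbed by the terms $O(1)$ in (18). The bound $F_j=O(K^{10})$ follows from (17) and $\alpha_i\le K^5$.

For chain pixels, the second statement follows from $h_k\le K^9/(HW)$. For reference pixels, it follows from (11) and Lemma 6.

Lemma 1 now gives $\Phi(\lambda^n)-\Phi(\lambda^0)\ge-2E(\lambda^0)\ge-1$. Write

$$\Phi=Y\log\rho+\sum_iy_i\log(p_i/\rho).$$

On signal and tie LORs, $p_i/\rho$ stays within a factor $1+O(K^9/H)$ of its initial value. The damping LORs carry $O(H)$ counts in total, and on them $p_i/\rho$ is at most $20K^9$ times its initial value. Hence

$$Y\log\rho^n\ge-1-O(YK^9/H)-O(H\log K).$$

Since $Y\ge H^3$, we obtain $\rho^n\ge1/2$. □

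For $2\le k\le K$ define the exit times

$$n_k=\inf\{n\ge0:\ \max_{l\le k}U_l^n>K\}.$$

They satisfy $n_K\le\dots\le n_2$. We allow the value $+\infty$, for which every lower bound is trivially true.

Let $k<K$ and suppose that $U_{k-1}\le K$. By (9), $r_{A_k}\ge K^4-U_{k+1}$, and $r_{A_{k-1}}\le K^4+K$ if $k\ge2$. The LORs $B_{k\pm1}$, when present, contribute $O(K^{15/2})$ to $F_{u_k}$. Therefore

$$\begin{aligned}F_{u_k}&\le-kK^4(K^4-U_{k+1})+(k-1)K^4(K^4+K)+O(K^{15/2})\\&\le kK^4U_{k+1}-K^8+O(K^{15/2}).\end{aligned}\tag{19}$$

**Lemma 8.** The exit times have the following properties.

- **(i)** If $n\le n_k$, then $U_l^n\le40$ for all $l<k$. If $n_k$ is finite, then $u_k^{n_k}>K/2$.
- **(ii)** If $2\le k\le K-1$ and $n\le n_{k+1}$, then $z_k^n/\rho^n\ge1/20$.
- **(iii)** $n_K\ge KHW$.

*Proof.* (i) For $l<k$ and $n<n_k$, both $U_{l-1}$ and $U_{l+1}$ are at most $K$. By (19), $F_{u_l}<0$. Thus $u_l^n\le20$ for $n\le n_k$, and $U_l^n\le40$ because $\rho^n\ge1/2$. The pixel that exceeds the threshold at time $n_k$ must then be $u_k$.

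(ii) The claim holds at $n=0$. Suppose that it holds at some $n<n_{k+1}$. If $z_k/\rho>K$, the next ratio exceeds $K/4$ by Lemma 7.

Otherwise (9) gives $r_{B_k}\le3K-K^2$, so that $F_{z_k}\ge K^2/2$. Also $h_k\ge1/(40HW)$. Hence

$$\frac{z_k^+}{z_k}\ge1+\frac{K^2}{80HW}\ge\frac{\rho^+}{\rho},$$

where the last inequality uses $K^8H^{-2}=K^{-14}/(HW)$. In this case the ratio $z_k/\rho$ does not decrease.

(iii) By (17), (18) and $W_K=H$, one step multiplies $u_K$ by at most $1+K^{20}/H^2$. By (i), $u_K$ must grow from at most $20$ to more than $K/2$. Therefore $n_K\ge H^2K^{-20}\log(K/40)\ge KHW$. □

The next lemma shows that each link of the chain exponentiates the delay.

**Lemma 9.** For $2\le k\le K-1$,

$$\frac{n_k}{HW}\ge\exp\Big(\frac{n_{k+1}}{HW}\Big).$$

*Proof.* We may assume that $n_k$ is finite. Put $m=n_{k+1}$, so that $KHW\le m\le n_k$. Consider the weighted geometric mean

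$$\psi=\big(u_kz_k^{\gamma}\big)^{1/(1+\gamma)},\qquad\gamma=kK^4/\kappa_k.$$

We have $1+\gamma\le K^5$, and initially $\psi\le20$.

For $n<n_k$ we have $U_{k-1}\le K$. Equations (9) and (18) then give

$$F_{z_k}\le\kappa_k(2K^2-U_{k+1}).$$

When we combine this with (19), the terms in $U_{k+1}$ cancel:

$$F_{u_k}+\gamma F_{z_k}\le-K^8+2K^7+O(K^{15/2})\le-K^8/2.\tag{20}$$

This holds whatever the value of $u_{k+1}$. The pixels $u_k$ and $z_k$ share the step size $h_k$. Using $\log(1+x)\le x$, we obtain

$$\log\psi^{n+1}-\log\psi^n\le-\tfrac12K^3h_k<0\qquad(n<n_k).$$

For $n<m$, Lemma 8(ii) gives $h_k\ge1/(40HW)$, so $\log\psi$ decreases by at least $2/(HW)$ at each step. Consequently

$$\min(u_k^n,z_k^n)\le\psi^n\le\delta:=20\exp\Big(-\frac{2m}{HW}\Big)\qquad(m\le n\le n_k).\tag{21}$$

Since $z_k^m\ge\rho^m/20\ge1/40>\delta$, it follows that $u_k^m\le\delta$.

We claim that

$$\frac1{u_k^n}\ge\frac1{2\delta}-(n-m)\qquad(m\le n\le n_k).\tag{22}$$

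This holds at $n=m$. For the induction step there are two cases.

- If $u_k^n\le\delta$, then $u_k^{n+1}\le2\delta$ by Lemma 7.
- If $u_k^n>\delta$, then (21) forces $z_k^n\le\delta$, so $\sigma_k^n\le2u_k^n$. Since $\rho^n\ge1/2$, equation (18) gives $h_k|F_{u_k}|\le u_k^n$. Thus $u_k^{n+1}\le u_k^n(1+u_k^n)$, which implies $1/u_k^{n+1}\ge1/u_k^n-1$.

This proves (22). At $n=n_k$ its left side is less than $1$, by Lemma 8(i). Hence

$$n_k\ge\frac1{2\delta}=\frac1{40}\exp\Big(\frac{2m}{HW}\Big).$$

The lemma follows because $\exp(m/(HW))\ge e^K\ge40HW$. □

**Proof of Proposition 2.** The system and its dynamic ranges were obtained in sections 3.1 and 3.2. Parts (a) and (b) were proved in sections 3.3 and 3.4.

*Part (c).* Lemmas 8(iii) and 9 give

$$n_{K/2}\ge HW\exp^{(K/2)}(K).$$

Consider an iterate with $n\le n_{K/2}$, or one of the $K$ iterates before the restart. Let $\rho_{\min}$ be its smallest reference value. By Lemma 8(i) and (11), or by Lemma 6,

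$$u_l\le100\,\rho_{\min}\qquad\text{for all }l<K/2.$$

Fix a scale $s>0$. If $100s\rho_{\min}\le K^5/8$, then $u_l^\dagger-su_l\ge K^5/8$ for each of the at least $K/5$ indices with $K/4\le l<K/2$. Otherwise each of the $4K-3$ reference pixels of $s\lambda$ exceeds its true value by at least $K^5/800-1$. In both cases $\|s\lambda-\lambda^\dagger\|$ is at least a constant times $K^{11/2}$. This proves $\operatorname{err}(\lambda)\ge c$.

For $0\le n\le n_{K/2}$ we also have $|U_1^n-u_1^\dagger|\ge K^4-40$. Apply (14) with $\beta=HE(\lambda^n)$. It shows that $HE(\lambda^n)$ is at least a constant times $K^6$. By (8) and $Y=O(KH^3)$,

$$\tilde L(\lambda^\dagger)-\tilde L(\lambda^n)=E(\lambda^n)-E(\lambda^\dagger)\ge K^5/H\ge YH^{-4}.$$

By monotonicity the same bound holds before the restart. This proves (c).

*Part (d).* Every pixel lies, with coefficient $1$, on a damping or tie LOR for which $y_i\ge2$ and $p_i\le2\|\lambda\|$. Hence $b_j\ge\lambda_j/\|\lambda\|\ge\lambda_j^2/\|\lambda\|^2$. On $[1/2,2]$ we have $q\log q-q+1\ge(q-1)^2/4$. After the restart, (3) therefore gives

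$$\Big\|\frac{\lambda^+}{\|\lambda^+\|}-\frac{\lambda}{\|\lambda\|}\Big\|^2\le\frac{4\|\lambda^+-\lambda\|^2}{\|\lambda\|^2}\le16\big(E(\lambda)-E(\lambda^+)\big).$$

By (16), the sum of these squared steps is at most $16E(\lambda^0)\le1$. At most $\varepsilon^{-2}$ of the steps are thus longer than $\varepsilon$. Adding the $K$ steps before the restart proves (d). □

## References

[1] M. Defrise, A. Rezaei and J. Nuyts, Time-of-flight PET data determine the attenuation sinogram up to a constant, *Phys. Med. Biol.* 57 (2012).

[2] A. Rezaei, M. Defrise, G. Bal, C. Michel, M. Conti, C. Watson and J. Nuyts, Simultaneous reconstruction of activity and attenuation in time-of-flight PET, *IEEE Trans. Med. Imaging* 31 (2012).

[3] M. Defrise, A. Rezaei and J. Nuyts, Transmission-less attenuation correction in time-of-flight PET: analysis of a discrete iterative algorithm, *Phys. Med. Biol.* 59 (2014).

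[4] A. Rezaei, M. Defrise and J. Nuyts, ML-reconstruction for TOF-PET with simultaneous estimation of the attenuation factors, *IEEE Trans. Med. Imaging* 33 (2014).

[5] K. Salvo and M. Defrise, sMLACF: a generalized expectation-maximization algorithm for TOF-PET to reconstruct the activity and attenuation simultaneously, *Phys. Med. Biol.* 62 (2017).

[6] L. Hu and C. Chen, An efficient approach with theoretical guarantees to simultaneously reconstruct activity and attenuation sinogram for TOF-PET, arXiv:2510.13562.

[7] I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, *Statistics & Decisions*, Suppl. 1 (1984).

[8] Y. Vardi, L. A. Shepp and L. Kaufman, A statistical model for positron emission tomography, *J. Amer. Statist. Assoc.* 80 (1985).

[9] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, Gradient descent can take exponential time to escape saddle points, *NeurIPS* (2017).

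[10] G. Li, Y. Wei, Y. Chi and Y. Chen, Softmax policy gradient methods can take exponential time to converge, arXiv:2102.11270.

[11] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, (Doubly) exponential lower bounds for follow the regularized leader in potential games, arXiv:2601.23248.

[12] F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit, Iterated logarithms and gradient flows, arXiv:1802.04123.

[13] L. R. Ford, Jr., Solution of a ranking problem from binary comparisons, *Amer. Math. Monthly* 64 (1957).
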